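\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\title{Universally Optimal Privacy Mechanisms\\ for Priors over Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private count is published once and read by users with different beliefs and goals. Ghosh, Roughgarden and Sundararajan proved that the geometric mechanism is optimal for all of them, provided that competing mechanisms look only at the count. They showed that no such theorem holds once users have priors over \emph{databases} and mechanisms may exploit them, and they asked what a single mechanism can still achieve.

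We give three answers. First, we characterize exact optimality. A set of priors containing the uniform one admits a simultaneously optimal mechanism if and only if each member satisfies a matching condition, and the geometric mechanism is then optimal. Every prior with independent rows qualifies, however much the rows differ. Second, for large databases, one mechanism is optimal up to vanishing additive loss for every Markov random field of bounded order and width, combined with arbitrary beliefs about the count. It supplements the geometric mechanism with a vanishing amount of randomized response. No mechanism that looks only at the count has this property. Third, for Ising priors of degree $\Delta$ and coupling strength $\beta$, a constant-factor increase in the privacy budget buys simultaneous optimality at all database sizes and privacy levels if and only if $(\Delta-1)\tanh\beta<1$.

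The proofs view a prior as a mixture of paths through the space of databases, and measure the error of this view by the rate at which the prior lets the count rise.
\end{abstract}

\section{Introduction}

Suppose that a health agency reports how many residents of a town are infected, subject to differential privacy~\cite{DMNS}. Its readers know more than a rough value of the total. An insurer has a risk score for each resident. An epidemiologist knows who meets whom. A third reader has seen noisy totals for some neighborhoods. An agency working for just one of these readers could use that knowledge in designing its mechanism, perhaps by reweighting residents or by measuring a different statistic altogether. Does anything get lost when it publishes one report for everybody?

Ghosh, Roughgarden and Sundararajan~\cite{GRS} proved that nothing is lost if the competing mechanisms are \emph{oblivious}, meaning that they depend on the database only through the count. This restriction excludes the designs just described. Without it their theorem fails, already for three rows and two users, and their paper ends by asking whether a single mechanism achieves any positive result for users with priors over databases. Schmutte and Yoder~\cite{SY} recovered optimality for exchangeable priors, under which the user cannot tell individuals apart. \emph{We determine how far simultaneous optimality extends when users know about particular individuals and about the dependence between them.}

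\section{Model}

\subsection{Differential Privacy}

A database is a point $d\in D^n$, where $D$ is finite. The distance between two databases is the number of rows in which they differ, and \emph{neighbors} are at distance one. A real function is \emph{$t$-Lipschitz} if its values on neighbors differ by at most $t$. A predicate splits $D$ into nonempty sets $D_0$ and $D_1$, and the count $f(d)\in N=\{0,\dots,n\}$ is the number of rows in $D_1$. \emph{Level $k$} is the set of databases with count $k$.

A mechanism $M$ has a countable range and outputs $y$ on input $d$ with probability $M_y(d)$. For $\eps>0$, it is \emph{$\eps$-private} if $M_y(d)\le e^\eps M_y(d')$ for all $y$ and all neighbors $d,d'$. Equivalently, each $M_y$ is identically zero or has the form $e^{\eps\phi}$ with $\phi$ 1-Lipschitz. The mechanism is \emph{oblivious} if each $M_y$ is constant on levels.

\begin{example}[Geometric Mechanism]
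Let $\alpha=e^{-\eps}$. The oblivious $\eps$-private mechanism $G_\eps$ outputs $f(d)+Z$, where $\Pr[Z=z]=\frac{1-\alpha}{1+\alpha}\alpha^{|z|}$ on the integers. We have $\E|Z|\le1/\eps$ and $\E Z^2\le2/\eps^2$.
\end{example}

\begin{example}[Randomized Response~\cite{Warner}]
Independently for each row, keep its value with probability $\rho=(e^\gamma-1)/(e^\gamma-1+|D|)$, and otherwise replace it by a uniform element of $D$. Publishing the resulting database is $\gamma$-private.
\end{example}

\subsection{Utility Model}

A \emph{user} has a prior $\pi$ on $D^n$ and a loss function $l$ on $N\times N$. As in~\cite{GRS}, for each count $i$ the loss $l(i,r)$ of answering $r$ is a nonnegative, nondecreasing function of $|i-r|$. We write $p_k=\pi(f=k)$ for the \emph{count prior}, and $\pi_k$ for $\pi$ conditioned on level $k$ when $p_k>0$. The user's benchmark is
\[
\OPT_\eps=\min_M\ \sum_{d\in D^n}\pi(d)\sum_{r\in N}M_r(d)\,l(f(d),r),
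\]
where $M$ ranges over \emph{all} $\eps$-private mechanisms with range $N$. This is the model of the impossibility result~\cite[Theorem 6.3]{GRS}.

\subsection{User Post-Processing}

A user who sees the output of a mechanism $Q$ may \emph{remap} it to any answer in $N$. Let $\Loss(Q)$ be its expected loss under the best remap, which can be taken to be deterministic. An $\eps$-private mechanism $Q$ is \emph{optimal} for the user if $\Loss(Q)=\OPT_\eps$. We use the following result as a black box.

\begin{theorem}[{\cite[Theorem 3.1]{GRS}}]\label{thm:grs}
For every count prior and loss function, the expected loss of every oblivious $\eps$-private mechanism with range $N$ is at least $\Loss(G_\eps)$.
\end{theorem}

\subsection{Side Information}

A \emph{chain} is a sequence of databases $c=(c_0,\dots,c_n)$ in which $f(c_k)=k$ and consecutive members are neighbors. We call $\pi$ a \emph{chain prior} if there is a random chain with $c_k\sim\pi_k$ whenever $p_k>0$.

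\begin{example}[Uniform Chain]\label{ex:uniform}
Start with a uniform database in $D_0^n$. At each step, choose a uniform row among those still in $D_0$ and give it a uniform value in $D_1$. Then $c_k$ is uniform on level $k$. Hence the uniform prior is a chain prior, and so is every exchangeable prior on $\{0,1\}^n$.
\end{example}

To model dependence, say that $\pi$ \emph{follows} a function $H:D^n\to\mathbb R$ if $\pi_k(d)\propto e^{H(d)}$ on level $k$ whenever $p_k>0$. The count prior remains arbitrary, as it is in~\cite{GRS}. An \emph{$(m,B)$-field prior} is one that follows a function of the form
\[
H(d)=\sum_{|S|\le m}\psi_S(d),\qquad\text{with}\quad \sum_{S\ni v}\|\psi_S\|_\infty\le B\ \text{ for every row } v,
\]
where $\psi_S$ depends only on the rows in $S$. These are the Markov random fields of order $m$ and width $B$. The interactions may be sparse or dense, and $B$ need not be small.

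Finally, let $D=\{0,1\}$, let $f$ count the ones, and put $\sigma_v=2d_v-1$. A \emph{$(\beta,\Delta)$-Ising model} is a distribution
\begin{equation}\label{eq:ising}
\mu(d)\propto\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_vh_vd_v\Big),
\end{equation}
where $E$ is the edge set of a graph of maximum degree at most $\Delta$, $|J_{uv}|\le\beta$, and the $h_v$ are arbitrary reals. A \emph{$(\beta,\Delta)$-Ising prior} is one that follows $\log\mu$ for such a model.

\section{Main Results and Discussion}

Our first result says exactly when simultaneous optimality survives.

\begin{theorem}[Exact Optimality]\label{thm:exact}
Fix $n\ge1$, $\eps>0$, and a set $\mathcal P$ of priors on $D^n$ that contains the uniform prior. The following are equivalent.
\begin{enumerate}
\item[(a)] Some $\eps$-private mechanism is optimal for every user with a prior in $\mathcal P$.
\item[(b)] $G_\eps$ is optimal for every such user.
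\item[(c)] Every member of $\mathcal P$ is a chain prior.
\end{enumerate}
Moreover, every prior with independent rows is a chain prior.
\end{theorem}

The insurer therefore gains nothing by giving its risk scores to the agency. It does just as well by applying them to the published count. Condition (c) does not involve $\eps$, so optimality at one privacy level implies optimality at all of them.

Dependent rows call for a new mechanism. Let $\gamma=\eps/\log(n+2)$. The mechanism $M^*$ publishes the output of $G_{\eps-\gamma}$ together with an independent $\gamma$-private randomized response. It is $\eps$-private, and it uses no information about the users.

\begin{theorem}[Markov Random Fields]\label{thm:field}
Fix $D$, $\eps$, $m$ and $B$. There is a sequence $\eta_n\to0$ such that
\[
\Loss(M^*)\le\OPT_\eps+\eta_n
\]
for every user with an $(m,B)$-field prior on $D^n$ and a loss $l(i,r)\le(1+|i-r|)^B$. In contrast, for every $\eps$ there are $D$, $m$ and $B$ for which no sequence of oblivious $\eps$-private mechanisms has this property.
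\end{theorem}

The theorem covers binary, absolute and squared loss, and it compares mechanisms at the same privacy level. Its proof shows that, beyond the count, only one number about the database is useful to a given user. That number differs from user to user, but each can estimate its own from the same faint randomized response.

Theorem~\ref{thm:field} is asymptotic. Our last result concerns guarantees that hold for all $n$, all $\eps$ and all losses, with no additive term and no bound on the evidence $h_v$ about individuals. Here there is a sharp threshold.

\begin{theorem}[Sharp Threshold]\label{thm:ising}
Fix $\Delta\ge3$ and $\beta>0$.
\begin{enumerate}
\item[(a)] If $(\Delta-1)\tanh\beta<1$, there is $C=C(\beta,\Delta)$ such that $\Loss(G_{C\eps})\le\OPT_\eps$ for every $n$, every $\eps$, and every user with a $(\beta,\Delta)$-Ising prior.
\item[(b)] If $(\Delta-1)\tanh\beta\ge1$, then for every $C\ge1$ there are $n$ and $\eps$ with the following property. For every $C\eps$-private mechanism $Q$, oblivious or not, some user with a $(\beta,\Delta)$-Ising prior and squared loss has $\Loss(Q)>C\cdot\OPT_\eps$.
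\end{enumerate}
\end{theorem}

The dividing line is the uniqueness threshold of the Ising model on the $\Delta$-regular tree. The examples in (b) have $\eps\sqrt n$ small, so they are outside the regime of Theorem~\ref{thm:field}. All of our guarantees are information-theoretic: we do not claim that the remaps for dependent priors are efficiently computable.

\section{Related Work}

Gupte and Sundararajan~\cite{GS} extended Theorem~\ref{thm:grs} to minimax users, and Fernandes, McIver and Morgan~\cite{FMM} gave a continuous version. Brenner and Nissim~\cite{BN} ruled out exact analogs for sums and histograms. These papers model side information at the level of query results.

The closest work is that of Schmutte and Yoder~\cite{SY}, who consider priors over databases. For exchangeable binary rows they show that oblivious mechanisms lose nothing, and that the geometric mechanism is optimal for a broad class of monotone decision problems. They also show that obliviousness is costly for sums. The step from (c) to (b) in Theorem~\ref{thm:exact} generalizes their use of symmetry and the averaging argument of~\cite[Proposition 6.2]{GRS}.

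Correlated priors have been studied from the attacker's side. Ghosh and Kleinberg~\cite{GK} bound what a private mechanism reveals about a single row under such priors. Song, Wang and Chaudhuri~\cite{SWC} and Kawamoto and Murakami~\cite{KM} use couplings to obtain indistinguishability between distributions of inputs. We use couplings in a similar way, but to limit the utility of competing mechanisms.

Several of our tools come from combinatorics and statistical physics. The chain condition is a weighted form of the normalized matching property~\cite{Kleitman}, and Lemma~\ref{lem:product} is essentially due to Efron~\cite{Efron} and Harper~\cite{Harper}. Comparing adjacent levels through the rate of inserting a particle is Widom's method~\cite{Widom}. Lemma~\ref{lem:influence} is a form of coupling independence~\cite{CF}, proved by a recursion in the style of Weitz~\cite{Weitz}. Ising models with a fixed count have been analyzed for sampling purposes, for instance in~\cite{KPPY}. The priors in Theorem~\ref{thm:ising}(b) are Mattis models~\cite{Mattis}.

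\section{Proofs of Main Results}

The argument has three parts.
\begin{enumerate}
\item Along a chain, every mechanism is oblivious. This observation, and a converse from Hall's theorem, give Theorem~\ref{thm:exact}.
\item Over a short range of counts, a field prior is nearly a mixture of chains, and the law of the count depends on the chain through a single number. This gives Theorem~\ref{thm:field}.
\item Below the threshold, a private observation barely changes the rates at which the count rises and falls. At or above it, a statistic that fluctuates far more than the count can predict the count. This gives Theorem~\ref{thm:ising}.
\end{enumerate}

We write $\TV$ for total variation distance. We use the standard fact that a sum of independent $\{0,1\}$ variables with variance $s^2>0$ has a log-concave law whose largest atom is $O(1/s)$. (The bound follows by Fourier inversion, because the characteristic function has modulus at most $e^{-2s^2\sin^2(\xi/2)}$.) Log-concave laws are understood to have interval support.

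\subsection{Chain Priors}

\begin{lemma}\label{lem:average}
Let $\mu_0,\dots,\mu_n$ be distributions on the respective levels, with $\mu_k=\pi_k$ whenever $p_k>0$. Suppose that for all $k<n$ and all 1-Lipschitz $\phi$,
\begin{equation}\label{eq:goal}
\big|\log\E_{\mu_{k+1}}e^{\eps\phi}-\log\E_{\mu_k}e^{\eps\phi}\big|\le\eps'.
\end{equation}
Then $\Loss(G_{\eps'})\le\OPT_\eps$ for every user with prior $\pi$.
\end{lemma}

\begin{proof}
Let $M$ attain $\OPT_\eps$. The mechanism that outputs $r$ on level $k$ with probability $\E_{\mu_k}M_r$ is oblivious and has the same expected loss as $M$. It is $\eps'$-private by~\eqref{eq:goal}. Apply Theorem~\ref{thm:grs}.
\end{proof}

If $c$ is a random chain and $\phi$ is $t$-Lipschitz, then $|\phi(c_i)-\phi(c_j)|\le t|i-j|$, and so
\begin{equation}\label{eq:chain}
\big|\log\E e^{\phi(c_i)}-\log\E e^{\phi(c_j)}\big|\le t|i-j|.
\end{equation}
Thus $G_\eps$ is optimal for every user with a chain prior. The next lemma is the converse.

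\begin{lemma}\label{lem:hall}
If $\pi$ is not a chain prior, then $\Loss(G_\eps)>\OPT_\eps$ for some loss function.
\end{lemma}

\begin{proof}
Suppose that for all consecutive points $i<j$ of the support of $p$, some coupling of $\pi_i$ and $\pi_j$ always has distance $j-i$. Glue these couplings together. Fill each gap by changing the differing rows one at a time; each change must raise the count. Extending arbitrarily to levels $0$ and $n$ then shows that $\pi$ is a chain prior.

So some pair $i<j$ has no such coupling. By the weighted form of Hall's theorem, there is a subset $A$ of level $j$ with $\pi_j(A)>\pi_i(A')$, where $A'$ consists of the databases of level $i$ at distance $j-i$ from $A$. Define $\phi=j-i+\mathbf 1_A$ on level $j$ and $\phi=\mathbf 1_{A'}$ on level $i$. On these two levels, differences of $\phi$ are bounded by distances. Indeed, a difference between the levels exceeds $j-i$ only for a point of $A$ and a point outside $A'$, and their distance is at least $j-i+1$. Extend $\phi$ to a 1-Lipschitz function on $D^n$ by $d\mapsto\min_{d'}(\phi(d')+\operatorname{dist}(d,d'))$.

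Let $g$ be a positive multiple of $e^{\eps\phi}$ with $g\le1/2$, and let $R=e^{\eps(j-i)}$. Then
\[
\frac{\E_{\pi_j}g}{\E_{\pi_i}g}=R\cdot\frac{1+(e^\eps-1)\pi_j(A)}{1+(e^\eps-1)\pi_i(A')}>R .
\]
Let $M$ answer $j$ with probability $g(d)$, and $i$ otherwise. It is $\eps$-private, since $(1-a)/(1-b)\le b/a$ for $0<a\le b\le1/2$. Take $l(i,r)=R\,\mathbf 1[r\ne i]/p_i$ and $l(j,r)=\mathbf 1[r\ne j]/p_j$, with zero loss at all other counts. The loss of $M$ is $R\,\E_{\pi_i}g+1-\E_{\pi_j}g<1$. Any remap of $G_\eps$ has loss at least $R\Pr[r=j\mid f=i]+1-\Pr[r=j\mid f=j]\ge1$.
\end{proof}

We next show that one user already forces obliviousness.

\begin{lemma}\label{lem:rigid}
Let $\pi$ be uniform and $l(i,r)=\mathbf 1[r\ne i]/p_i$. Every $\eps$-private mechanism $Q$ that is optimal for this user is oblivious.
\end{lemma}

\begin{proof}
Let $c$ be the uniform chain, let $\bar Q_y(k)=\E Q_y(c_k)$, and let $r(y)$ be the best remap. Then $\Loss(Q)=n+1-\sum_y\bar Q_y(r(y))$. Put $w_0=w_n=\frac1{1+\alpha}$ and $w_k=\frac{1-\alpha}{1+\alpha}$ otherwise, so that $\sum_kw_k\alpha^{|k-r|}=1$ for all $r\in N$. Privacy gives $\bar Q_y(k)\ge\alpha^{|k-r(y)|}\bar Q_y(r(y))$, and hence
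\[
\sum_kw_k=\sum_y\sum_kw_k\bar Q_y(k)\ge\sum_y\bar Q_y(r(y)).
\]
The geometric mechanism, clipped to $N$, is correct at count $k$ with probability $w_k$. Optimality of $Q$ therefore forces equality in all of these inequalities.

So for each $y$ that can occur and each $k<n$, the ratio $\bar Q_y(k+1)/\bar Q_y(k)$ is one of the extreme values $\alpha^{\pm1}$. The ratio $Q_y(c_{k+1})/Q_y(c_k)$ must then take that value almost surely. Every pair of neighbors in levels $k$ and $k+1$ occurs with positive probability, and these pairs form a connected bipartite graph. Hence $Q_y$ is constant on each of the two levels.
\end{proof}

Call a chain prior \emph{regular} if its count prior is log-concave.

\begin{lemma}\label{lem:product}
Every prior on one row is regular. The product of two regular priors on disjoint sets of rows is regular.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, let the two counts $K,K'$ have laws $p,p'$. Their sum has a log-concave law, since convolution preserves log-concavity. Given $K+K'=k$, the law of $K$ is proportional to $p_ip'_{k-i}$. By log-concavity of $p'$, it increases with $k$ in the likelihood ratio order, and hence stochastically. The same holds for $K'$.

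Generate variables $K_k$ with these conditional laws as quantiles of one uniform variable. The two monotonicity statements give $K_k\le K_{k+1}\le K_k+1$. So the points $(K_k,k-K_k)$ form a lattice path that raises one coordinate at each step. Extend this path arbitrarily to all $k\in N$. Take chains $c,c'$ for the two priors, independent of each other and of the path. Then $(c_{K_k},c'_{k-K_k})_{k\in N}$ is a chain for the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:average}, \eqref{eq:chain} and Lemma~\ref{lem:hall} show that (b) and (c) are equivalent, and (b) implies (a). A mechanism $Q$ as in (a) is oblivious by Lemma~\ref{lem:rigid}. Theorem~\ref{thm:grs} then gives $\Loss(G_\eps)\le\Loss(Q)$ for every user, which proves (b). The last claim follows from Lemma~\ref{lem:product} by induction.
\end{proof}

\subsection{Field Priors}

Fix an $(m,B)$-field prior following $H$. In this subsection, all asymptotic estimates are uniform over such priors. A \emph{window} is an interval $I=\{a,\dots,b\}\subseteq N$ with at most $L$ elements, where $L$ stays fixed as $n\to\infty$. We treat windows with $b\le3n/4$. For large $n$, any other window becomes one of these when we exchange $D_0$ and $D_1$.

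Write $d^{v,z}$ for $d$ with row $v$ set to $z$. The number that matters to the user is
\begin{equation}\label{eq:u}
u(d)=\frac1{(n-f(d))\,|D_1|}\sum_v\sum_{z\in D_1}\mathbf 1[d_v\in D_0]\,e^{H(d^{v,z})-H(d)}\ \in\ [e^{-2B},e^{2B}].
\end{equation}
Changing row $w$ changes the exponent of a term with $v\ne w$ by at most $4\sum_{S\ni v,w}\|\psi_S\|_\infty$. These bounds sum over $v$ to at most $4mB$. So the double sum is $O(1)$-Lipschitz, and $\log u$ is $O(1/n)$-Lipschitz on the levels up to $3n/4$.

\begin{lemma}\label{lem:window}
Suppose $p(I)>0$. There are weights $\omega_k\ge0$, defining count priors $q^t_k\propto\omega_kt^k$ on $I$ for $t>0$, and a jointly distributed chain $c$ and count $K\in I$, such that:
\begin{enumerate}
\item[(i)] the law of $c_K$ is within total variation distance $o(1)$ of $\pi(\cdot\mid f\in I)$;
\item[(ii)] given $c$, the law of $K$ is $q^{u(c_b)}$.
\end{enumerate}
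\end{lemma}

\begin{proof}
The uniform chain is Markov and satisfies $\E[e^{H(c_{j+1})-H(c_j)}\mid c_j]=u(c_j)$. Along any chain, $\log u$ varies by $O(L/n)$ within $I$. Conditioning repeatedly, we find that for $k\in I$ and $d$ in level $k$,
\[
\E[e^{H(c_b)}\mid c_k=d]=e^{H(d)}\,u(d)^{b-k}\,e^{O(L^2/n)}.
\]
Let $\nu$ be the law of the uniform chain reweighted by $e^{H(c_b)}$, and define
\[
\Pr[c,\,K=k]=\frac{p_k}{p(I)}\cdot\frac{\nu(c)\,u(c_b)^{k-b}}{\E_\nu\,u(c_b)^{k-b}}.
\]
Then (ii) holds with $\omega_k=p_k/\E_\nu u(c_b)^{k-b}$. Also $\Pr[K=k]=p_k/p(I)$. Given $K=k$, the two powers of $u$ cancel up to a factor $e^{O(L^2/n)}$, so the law of $c_k$ is $\pi_k$ up to such a factor. This proves (i).
\end{proof}

\begin{lemma}\label{lem:estimate}
Fix $\delta>0$. There is a positive function $\hat u$ such that, uniformly over $d$ in level $b$, the $\gamma$-private randomized response $\tilde d$ satisfies $|\log\hat u(\tilde d)-\log u(d)|\le\delta$ with probability $1-o(1)$.
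\end{lemma}

\begin{proof}
The exponents in~\eqref{eq:u} lie in $[-2B,2B]$. Replace the exponential by its Taylor polynomial of a constant degree $\kappa$, chosen so that $\log u$ changes by at most $\delta/2$. Call the resulting double sum $F(d)$.

Expanding the powers writes $F$ as a sum of terms indexed by $(v,z,S_1,\dots,S_j)$, with $j\le\kappa$ and $v\in S_i$ for all $i$. Such a term depends on at most $\kappa m+1$ rows and is bounded by $\frac1{j!}\prod_i2\|\psi_{S_i}\|_\infty$. The bounds for the terms involving any one row sum to at most $|D|\sum_j(1+jm)(2B)^j/j!=O(1)$.

On functions of one row, randomized response acts by $g\mapsto\rho g+(1-\rho)\bar g$, where $\bar g$ is the mean of $g$ over $D$. This map has an inverse whose norm, for the supremum norm, is at most $2/\rho$. Apply the inverse to every row of every term. We obtain $\tilde F$ with $\E\tilde F(\tilde d)=F(d)$ and Lipschitz constant $O((2/\rho)^{\kappa m+1})=(\log n)^{O(1)}$. By the Efron--Stein inequality, $\Var\tilde F(\tilde d)=o(n^2)$. Take $\hat u=\tilde F/((n-b)|D_1|)$, clipped to $[e^{-2B},e^{2B}]$.
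\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
\emph{Bounded losses.} Suppose first that $0\le l\le1$. Fix $\eta>0$, and set $L=\lceil2/(\eps\eta)\rceil$ and $\delta=\eta/L$. Let $R(q)$ denote $\Loss(G_\eps)$ for count prior $q$ and loss $l$.

The user receives $(Y,\tilde d)$ from $M^*$, where $Y=f(d)+Z$. It cuts $N$ into windows using a grid of spacing $L$ with a uniform offset, and selects the window $I$ nearest to $Y$. It computes $t=\hat u(\tilde d)$ for that window, and applies to $Y$ the best remap of $G_\eps$ for $q^t$. (If $p(I)=0$, it answers arbitrarily.) For large $n$, the selected window misses $f(d)$ with probability at most $\E|Z|/L\le\eta$. It therefore suffices to fix $I$, and to compare the rule for $I$ with an arbitrary $\eps$-private $M$ under the prior $\pi(\cdot\mid f\in I)$.

At a cost of $o(1)$, take the database to be $c_K$ from Lemma~\ref{lem:window}. Given $c$, the map $k\mapsto M(c_k)$ is an oblivious $\eps$-private mechanism. By Theorem~\ref{thm:grs}, the loss of $M$ is at least $\E R(q^{u(c_b)})$.

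In analyzing the user's rule, replace $\tilde d$ by a randomized response to $c_b$, at a cost of at most $L\gamma=o(1)$. Replace $Z$ by the noise of $G_\eps$, at a further cost of $o(1)$. Now $t$ is independent of $(K,Z)$ given $c$, so the user's loss is at most
\[
\E\big[R(q^{u(c_b)})+2\TV(q^t,q^{u(c_b)})\big].
\]
When $|\log t-\log u(c_b)|\le\eta/L$, the two count priors agree within a factor $e^{\eta}$, and their distance is at most $\eta$. Lemma~\ref{lem:estimate} now gives $\Loss(M^*)\le\OPT_\eps+3\eta+o(1)$. Since $\eta$ was arbitrary, the excess loss tends to zero uniformly.

\emph{General losses.} Fix an integer $T$. Let $l_T$ be $l$ with its argument $|i-r|$ capped at $2T$. It is bounded by $(1+2T)^B$, so after rescaling the first case applies. Its benchmark is at most that of $l$. Take the answer $r$ produced for $l_T$, and clip it first to $[Y-T,Y+T]$ and then to $N$, obtaining $r'$. If $|Z|\le T$, then $r'$ lies between $f(d)$ and $r$ and within $2T$ of $f(d)$, so $l(f(d),r')\le l_T(f(d),r)$. The remaining event contributes at most $\E[(1+T+|Z|)^B\,\mathbf 1[|Z|>T]]$. This tends to zero as $T\to\infty$, uniformly for large $n$.

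\emph{Oblivious mechanisms.} Let $n=2k+1$, and take a bounded-degree graph on the rows in which every set $A$ of size at most $n/2$ has at least $c|A|$ outgoing edges. Such graphs exist for infinitely many odd $n$, with a fixed $c>0$~\cite{HLW}. Each row is a pair of bits $(x_v,a_v)$, and $f=\sum_vx_v$. With $w=2e^\eps$ and a large constant $\beta$, let
\[
H=\beta\sum_{uv\in E}\mathbf 1[a_u=a_v]+(\log w)\sum_v\mathbf 1[x_v=a_v],\qquad\mu\propto e^H .
\]
The user has binary loss and prior $\pi=\mu(\cdot\mid f\in\{k,k+1\})$. Flipping all bits shows that the two counts are equally likely. So every oblivious $\eps$-private mechanism has loss at least $1/(1+e^\eps)$.

Under $\mu$, the probability that both values of $a_v$ occur at least $n/20$ times is at most $2^ne^{-\beta cn/20}$, while $\mu(f=k)\ge(1+w)^{-n}$. For large $\beta$, then, one value occurs fewer than $n/20$ times with $\pi$-probability $1-o(1)$. Suppose this rare value is $0$; the other case is symmetric. Under $\mu$, given $a$, the bits $x_v$ are independent with odds $w^{2a_v-1}$. Therefore
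\[
\frac{\mu(f=k+1\mid a)}{\mu(f=k\mid a)}=\frac1{k+1}\,\E_\mu\Big[\sum_{v:\,x_v=0}w^{2a_v-1}\ \Big|\ a,\ f=k\Big]\ge\frac{w(k+1-n/20)}{k+1}\ge0.9w .
\]
A tailored mechanism learns the majority value of $a$ with probability $1-o(1)$ by adding geometric noise to $\sum_va_v$, and answers accordingly. Hence $\OPT_\eps\le1/(1+1.8e^\eps)+o(1)$, which leaves a constant gap.
\end{proof}

\subsection{Ising Priors Below the Threshold}

Let $\theta=\tanh\beta$ and assume $(\Delta-1)\theta<1$. We will verify~\eqref{eq:goal} with $\eps'=C\eps$ for the conditional distributions of an Ising model $\mu$ on the levels. Write $\E$ for expectation under $\mu$, and $\E_j$ for expectation given $f=j$. The positive constants $c,C$ depend only on $\beta$ and $\Delta$, and may change from line to line.

The effective number of uncertain rows is $V=\sum_ve^{-|h_v|}$. Given any set of other rows, the log-odds of $d_v$ are within $2\beta\Delta$ of $h_v$. The conditional variance of $d_v$ therefore lies between $ce^{-|h_v|}$ and $Ce^{-|h_v|}$. The next lemma is the only place where we use the threshold.

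\begin{lemma}\label{lem:influence}
For every 1-Lipschitz $\phi$ and $|t|\le1$, we have $\E e^{t(\phi-\E\phi)}\le e^{Ct^2V}$ and $\Var\phi\le CV$.
\end{lemma}

\begin{proof}
Let $a=1/(1-(\Delta-1)\theta)$. We first show, by induction on the number of rows and for all $h$ at once, that
\[
\big|\E[\phi\mid d_v=1]-\E[\phi\mid d_v=0]\big|\le1+\deg(v)\,\theta a .
\]
The right side is at most $a$ when $\deg(v)\le\Delta-1$. The two conditional laws are Ising models on the other rows, in which $h_u$ differs by $4J_{uv}$ for each $u$ adjacent to $v$. Changing the argument $d_v$ of $\phi$ costs at most $1$. Now change these $h_u$ one at a time. Each change moves $\Pr[d_u=1]$ by at most $\tanh|J_{uv}|\le\theta$ and preserves the conditional laws given $d_u$. As $u$ has degree at most $\Delta-1$ once $v$ is removed, each change costs at most $\theta a$ by induction.

Now reveal the rows in order. By the bound just proved, the $v$th increment of the Doob martingale of $\phi$ is $d_v-\E[d_v\mid d_1,\dots,d_{v-1}]$ times a predictable factor bounded by $C$. It is thus bounded, with conditional variance at most $Ce^{-|h_v|}$. Its conditional moment generating function is at most $1+Ct^2e^{-|h_v|}$ for $|t|\le1$. Both claims follow.
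\end{proof}

Conditioning on a level directly would weaken this bound by a factor of order $\sqrt V$. The chain property of independent rows removes that loss.

\begin{lemma}\label{lem:local}
For every $j$, every 1-Lipschitz $\phi$ and $|t|\le1$,
\[
\E\big[e^{t(\phi-\E\phi)}\,\mathbf 1[f=j]\big]\le C_1V^{-1/2}e^{Ct^2V}.
\]
\end{lemma}

\begin{proof}
We may assume $t\ge0$. A proper coloring with $\Delta+1$ colors has a class $I$ with $\sum_{v\in I}e^{-|h_v|}\ge V/(\Delta+1)$. Condition on the rows outside $I$, and mark conditional quantities by a prime. The rows in $I$ are now independent, and $f$ has some mean $\bar f$ and a variance $s^2\in[cV,CV]$. Suppose $\Pr'[f=j]>0$. By Lemma~\ref{lem:product}, \eqref{eq:chain} and Jensen's inequality,
\[
\E'e^{t\phi}\ \ge\ \E'[e^{t\phi}\mid f=j]\;\E'e^{-t|f-j|}\ \ge\ \E'[e^{t\phi}\mid f=j]\;e^{-t|j-\bar f|-ts}.
\]
Let $\tau=\pm t$ have the sign of $j-\bar f$. Reweighting by $e^{\tau f}$ keeps the rows independent and leaves $f$ with variance at least $s^2/e$. The bound on atoms, applied to the reweighted law, gives
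\[
{\Pr}'[f=j]\,e^{t|j-\bar f|}\le\frac Cs\,\E'e^{\tau(f-\bar f)}\le\frac Cs\,e^{t^2s^2}.
\]
Since $ts\le1+t^2s^2$, we get $\E'[e^{t\phi}\mathbf 1[f=j]]\le CV^{-1/2}e^{Ct^2V}\E'e^{t\phi}$. Average over the conditioning and apply Lemma~\ref{lem:influence}.
\end{proof}

Fix $k<n$. Adding a constant to every $h_v$ does not affect any $\E_j$, so we may assume $\E f=k+\frac12$. Then $\Var f\ge\frac14$, and hence $V\ge c$. Put $q_j=\sqrt V\mu(f=j)$, which lies in $(0,C_1]$ by Lemma~\ref{lem:local} with $t=0$. Put $\lambda(q)=\log(eC_1/q)\ge1$. Jensen's inequality and Lemma~\ref{lem:local} with $t=\pm\min(1,V^{-1/2})$ give, for 1-Lipschitz $\phi$,
\begin{equation}\label{eq:mean}
|\E_j\phi-\E\phi|\le C\sqrt V\,\lambda(q_j).
\end{equation}

We now introduce the rates at which the count rises and falls. Let $P_v(d)$ be the conditional probability that row $v$ equals $1$ given the other rows, and set
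\[
U=\sum_v(1-d_v)P_v,\qquad W=\sum_vd_v(1-P_v).
\]
Both functions are $(\Delta+1)$-Lipschitz, and $\E U=\E W=\sum_v\E[P_v(1-P_v)]\ge cV$. If $d'$ is obtained from $d$ by raising row $v$, then $\mu(d)P_v(d)=\mu(d')(1-P_v(d'))$. Summing over such pairs gives, for $g=e^{\eps\phi}$ with $\phi$ 1-Lipschitz,
\begin{equation}\label{eq:flux}
q_j\,\E_jU=q_{j+1}\,\E_{j+1}W,\qquad e^{-\eps}\le\frac{q_{j+1}\,\E_{j+1}[gW]}{q_j\,\E_j[gU]}\le e^\eps .
\end{equation}

\begin{lemma}\label{lem:mass}
We have $q_k,q_{k+1}\ge c$.
\end{lemma}

\begin{proof}
Suppose first that $V\ge V_0$, a constant to be chosen. By Chebyshev's inequality, some $j_0$ with $|j_0-k|\le C\sqrt V$ has $q_{j_0}\ge c$. The identity in~\eqref{eq:flux}, with~\eqref{eq:mean} applied to $U$ and $W$, gives
\[
|q_{j+1}-q_j|\le CV^{-1/2}\big(q_j\lambda(q_j)+q_{j+1}\lambda(q_{j+1})\big).
\]
The function $q\lambda(q)$ increases on $(0,C_1]$. Hence $q_{j'}\ge q_j(1-C_2\lambda(q_j)/\sqrt V)$ for adjacent $j,j'$ and some constant $C_2$. Provided that $C_2\lambda(q_j)\le\sqrt V/2$, it follows that $\lambda(q_{j'})\le(1+2C_2/\sqrt V)\lambda(q_j)$. On the way from $j_0$ to $k$ or $k+1$, then, $\lambda$ grows by at most a constant factor that does not depend on $V_0$. Choose $V_0$ large enough that the proviso holds throughout.

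Suppose now that $V<V_0$, so that $\Var f\le C$. The positive and negative parts of $f-\E f$ each have mean at least $\frac14$. By Cauchy--Schwarz, the events $f\le k$ and $f\ge k+1$ each have probability at least $c$. Chebyshev's inequality then gives levels $j_1\le k<j_2$, each of mass at least $c$, with $j_2-j_1\le C$. Let $\nu$ be the product measure obtained by setting $J=0$, and let $\Phi=\sum_{uv}J_{uv}\sigma_u\sigma_v$, which is $2\beta\Delta$-Lipschitz. Then
\[
\mu(f=j)\propto\nu(f=j)\cdot\E_{\nu_j}e^\Phi .
\]
The first factor is log-concave in $j$. By~\eqref{eq:chain}, the second changes by at most a factor $e^{2\beta\Delta}$ per step. So every level between $j_1$ and $j_2$ has mass at least $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}(a)]
By Lemmas~\ref{lem:local} and~\ref{lem:mass} and by~\eqref{eq:mean}, every 1-Lipschitz $\phi$ with $\E\phi=0$ satisfies, for $j\in\{k,k+1\}$ and $|t|\le1$,
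\begin{equation}\label{eq:canonical}
\E_je^{t\phi}\le Ce^{Ct^2V},\qquad|\E_j\phi|\le C\sqrt V .
\end{equation}
Let $g=e^{\eps\phi}$ for such a $\phi$. By Lemma~\ref{lem:average}, it suffices to show $|\log(\E_{k+1}g/\E_kg)|\le C\eps$. We choose a large constant $V_1\ge4$, and then a small constant $\eps_0\le\frac12$. There are three cases.

\emph{Case 1: $\eps\ge\eps_0$.} With $\nu$ and $\Phi$ as above, $\E_jg=\E_{\nu_j}e^{\eps\phi+\Phi}/\E_{\nu_j}e^\Phi$. Two applications of~\eqref{eq:chain} bound the logarithm by $\eps+4\beta\Delta\le C\eps$.

\emph{Case 2: $\eps<\eps_0$ and $V<V_1$.} By convexity, $|g-1|\le\eps e^{|\phi|}$. So~\eqref{eq:canonical} gives $\E_jg=1+O(\eps)$ on both levels.

\emph{Case 3: $\eps<\eps_0$ and $V\ge V_1$.} We claim that for every 1-Lipschitz $\psi$ and $j\in\{k,k+1\}$,
\begin{equation}\label{eq:tilt}
\Big|\frac{\E_j[g\psi]}{\E_jg}-\E_j\psi\Big|\le C\eps V .
\end{equation}
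We may assume $\E\psi=0$. Note that $\E_jg\ge e^{-C\eps\sqrt V}$. If $\eps\sqrt V\ge1$, apply Jensen's inequality, and then~\eqref{eq:canonical} to $(\phi\pm\psi)/2$ with $t=2\eps$:
\[
\pm\eps\,\frac{\E_j[g\psi]}{\E_jg}\le\log\frac{\E_je^{\eps(\phi\pm\psi)}}{\E_jg}\le C+C\eps^2V+C\eps\sqrt V\le C\eps^2V .
\]
Together with $|\E_j\psi|\le C\sqrt V\le C\eps V$, this gives~\eqref{eq:tilt}. If $\eps\sqrt V<1$, convexity gives $|g-1|\le\eps\sqrt V\,e^{|\phi|/\sqrt V}$. Then~\eqref{eq:canonical} with $t=\pm2/\sqrt V$ yields $\E_j(g-1)^2\le C\eps^2V$ and $\E_j\psi^2\le CV$. So the covariance of $g$ and $\psi$ on level $j$ is $O(\eps V)$. Since $\E_jg\ge c$, we again get~\eqref{eq:tilt}.

For large $V_1$, \eqref{eq:canonical} shows that $\E_kU$ and $\E_{k+1}W$ are at least $cV$. Hence~\eqref{eq:tilt} gives
\[
\E_k[gU]=(1+O(\eps))\,\E_kg\;\E_kU,\qquad\E_{k+1}[gW]=(1+O(\eps))\,\E_{k+1}g\;\E_{k+1}W .
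\]
Substitute these into the inequality in~\eqref{eq:flux}, and cancel using the identity there. We obtain $\E_{k+1}g/\E_kg=e^{O(\eps)}$.
\end{proof}

\subsection{Ising Priors At and Above the Threshold}

We use two classical facts about the model~\eqref{eq:ising} with $h=0$ and all $J_{uv}\ge0$. The correlations $\E\sigma_u\sigma_v$ are nonnegative and nondecreasing in each coupling~\cite{Griffiths}. Also, $S=\sum_v\sigma_v$ satisfies $\E S^4\le3(\E S^2)^2$~\cite{Newman}.

\begin{proof}[Proof of Theorem~\ref{thm:ising}(b)]
Choose $A\ge7$ with $A^2/2048>9C$. For a large integer $\ell$, take a $\Delta$-regular graph of girth greater than $2\ell+1$~\cite{ES}, and let $n$ be its number of vertices. Draw $\sigma$ from the Ising model on this graph with $J\equiv\beta$ and $h=0$, and put $\chi=\E S^2/n$. Deleting all edges outside a shortest path shows that $\E\sigma_u\sigma_v\ge\theta^{\operatorname{dist}(u,v)}$, where $\theta=\tanh\beta$. Hence
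\[
\chi\ge\sum_{j=1}^\ell\Delta(\Delta-1)^{j-1}\theta^j\ge\ell .
\]
Set $\zeta=A/\sqrt\chi$ and $\eps=\zeta/\sqrt n$, with $\ell$ so large that $C(A+1)\zeta\le1/32$.

We choose a user at random. Draw independent signs $s_v$ with mean $\zeta$, and assign the vertices to the rows by a uniform permutation. The row of vertex $v$ holds $(1+s_v\sigma_v)/2$. The user knows the signs and the permutation. Its prior is thus an Ising model with couplings $\beta s_us_v$ and $h=0$. Let $T=2f-n=\sum_vs_v\sigma_v$. Given $\sigma$, the variable $T$ has mean $\zeta S$ and variance at most $n$.

\emph{A tailored mechanism.} For each user, $(S+n)/2$ is an integer-valued 1-Lipschitz function of the database. Add the noise $Z$ of $G_\eps$ to it, and estimate $T$ by $\zeta(S+2Z)$. Averaged over users, the mean squared error is at most $n+8\zeta^2/\eps^2=9n$. Passing from $T$ to $f$ halves the error, and rounding to $N$ at most doubles it. So the average of $\OPT_\eps$ is at most $9n$.

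\emph{A common mechanism.} Let $Q$ be $\eps'$-private, where $\eps'=C\eps$. Let $d'$ be a uniform database and $\bar Q_y=\E Q_y(d')$. The Efron--Stein inequality gives
\[
\Var Q_y(d')\le\tfrac n4(e^{\eps'}-1)^2\,\E Q_y(d')^2\le n\eps'^2\,\E Q_y(d')^2 .
\]
As $n\eps'^2\le\frac12$, this implies $\Var Q_y(d')\le2n\eps'^2\bar Q_y^2$. Therefore $\E\TV(Q(d'),\bar Q)\le\eps'\sqrt n$.

Averaged over users, the actual database $d$ is exchangeable, and $\E T^2\le(A^2+1)n$. Placing $d$ and $d'$ on one uniform chain couples them at expected distance $\E|f(d)-f(d')|\le A\sqrt n$. Consequently
\[
\E\TV(Q(d),\bar Q)\le(A+1)\eps'\sqrt n\le1/32 .
\]
So the joint law of the user, the database and the output is within $1/32$ of a law in which the output is independent of the other two.

By symmetry and the Paley--Zygmund inequality, $\Pr[\zeta S\ge A\sqrt n/2]\ge3/32$. Chebyshev's inequality, applied given $\sigma$, yields $\Pr[T\ge A\sqrt n/4]\ge\frac3{32}(1-16/A^2)\ge\frac1{16}$. For each user, $T$ is symmetric about zero. An answer based on an independent output therefore misses $f$ by at least $A\sqrt n/8$ with probability at least $1/16$. An answer based on the true output does so with probability at least $1/32$. The average of $\Loss(Q)$ is thus at least $A^2n/2048>9Cn$, and some user has $\Loss(Q)>C\cdot\OPT_\eps$.
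\end{proof}

\section{Discussion}

\subsection{More Cases of Exact Optimality}

Suppose that a user starts with independent rows and then sees geometric answers to the count over several groups of rows, any two of which are nested or disjoint. Each answer multiplies its prior by a positive log-concave function of one group's count, and this preserves regularity on that group. Applying Lemma~\ref{lem:product} from the smallest groups upward shows that the posterior is a chain prior. So the geometric mechanism is exactly optimal for the third reader of our introduction.

Strongly Rayleigh priors on $\{0,1\}^n$, which include determinantal point processes, are also chain priors. Their counts have interval support, and $\pi_{k+1}$ stochastically dominates $\pi_k$~\cite{BBL}. A monotone coupling of these two laws changes exactly one row.

Theorem~\ref{thm:exact} also applies to each cell of a histogram. Adding the noise of $G_\eps$ to every cell is $2\eps$-private. For a user with independent rows whose loss is a sum of losses on the cells, this release is at least as good as every $\eps$-private mechanism, whatever the number of cells.

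\subsection{An Explicit Constant}

For weaker interactions, the constant in Theorem~\ref{thm:ising}(a) can be made explicit and close to one, with no bound on the degree. The choice of row at the end of the proof borrows an idea of Feder and Mihail~\cite{FM}.

\begin{proposition}
Suppose the model~\eqref{eq:ising}, on any graph, satisfies $\sum_u\tanh|J_{uv}|\le\delta<\frac12$ for every $v$. Let $\eps'=\eps/(1-2\delta)$. Then $\Loss(G_{\eps'})\le\OPT_\eps$ for every user whose prior follows $\log\mu$.
\end{proposition}

\begin{proof}
Let $g=e^{\eps\phi}$ with $\phi$ 1-Lipschitz. For a row $v$, write $g^b_k=\E_k[g\mid d_v=b]$. We prove by induction on $n$, for all such models and whenever the terms are defined, that
\[
\text{(i) }\Big|\log\frac{g^1_{k+1}}{g^0_k}\Big|\le\eps',\qquad
\text{(ii) }\Big|\log\frac{g^1_k}{g^0_k}\Big|\le2\eps',\qquad
\text{(iii) }\Big|\log\frac{\E_{k+1}g}{\E_kg}\Big|\le\eps'.
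\]
The case $n=1$ is immediate. In (i), the other rows have count $k$ on both sides. Changing the argument $d_v$ of $g$ costs $\eps$. As in Lemma~\ref{lem:influence}, we then change each $h_u$ by $4J_{uv}$. This has no effect if the count forces $d_u$. Otherwise it moves $\Pr[d_u=1]$ from some $a$ to some $a'$, and changes the logarithm of the mean of $g$ by $\log\frac{1-a'+a'e^s}{1-a+ae^s}$. Here $|s|\le2\eps'$, by (ii) for $n-1$ rows. This expression vanishes at $s=0$. Its derivative in $s$ is a difference of two probabilities whose log-odds differ by $4J_{uv}$, so it has magnitude at most $\tanh|J_{uv}|$. The total cost is at most $\eps+2\delta\eps'=\eps'$.

For (ii), pass through $g^0_{k-1}$, using (i) and then (iii) for $n-1$ rows. For (iii), the count rises from level $k$ to level $k+1$, so some row $v$ has $a'=\E_{k+1}d_v\ge a=\E_kd_v$. Write
\[
\E_{k+1}g=(1-a')g^0_{k+1}+(a'-a)g^1_{k+1}+ag^1_{k+1},\qquad
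\E_kg=(1-a')g^0_k+(a'-a)g^0_k+ag^1_k,
\]
omitting terms of weight zero. Corresponding terms are within a factor $e^{\eps'}$, by (i) and by (iii) for $n-1$ rows. This proves (iii), and Lemma~\ref{lem:average} completes the proof.
\end{proof}

\subsection{Latent Variables}

Many priors make the rows independent given a hidden variable. Examples are regression models with unknown coefficients, and an \emph{arbitrary} prior after each row has been resampled with small probability.

\begin{proposition}
Suppose the rows are independent given a variable $\xi$, and $\Var(f\mid\xi)\ge s^2>0$ always. Then $\Loss(G_\eps)\le\OPT_\eps+O(1/(\eps s))$ for every loss with values in $[0,1]$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:exact}, applied given $\xi$, $\OPT_\eps$ is at least the loss of the best rule that sees $\xi$ and $f+Z$. Given $\xi$, the law of $f$ is unimodal with atoms $O(1/s)$, so shifting it by $j$ moves it by $O(|j|/s)$ in total variation. Hence $(\xi,f,f+Z)$ is within distance $O(1/(\eps s))$ of $(\xi,f-Z,f)$. In the latter triple, the first two coordinates are independent given the third. So the best rule for guessing the second coordinate ignores $\xi$, where we set the loss to zero for counts outside $N$. Use that rule as the remap.
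\end{proof}

\section{Future Directions}

We have shown that a single mechanism can serve users who know about individuals, and have located two boundaries of this phenomenon. Several questions remain. What is the best rate $\eta_n$ in Theorem~\ref{thm:field}, and how small a budget suffices for the randomized response? How does the best constant in Theorem~\ref{thm:ising}(a) diverge at the threshold? For dependent priors, when can a user compute a nearly optimal remap efficiently? Finally, oblivious mechanisms are of little use for queries such as the median. Is there one mechanism for such a query that is nearly optimal for all users with independent rows?

\end{document}
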